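\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amsthm,amssymb,booktabs,hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\p}{\mathrm{p}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\Ent}{\mathsf{H}}
\newcommand{\MI}{\mathsf{I}}
\DeclareMathOperator{\MoM}{MoM}
\DeclareMathOperator{\KL}{KL}
\DeclareMathOperator{\Enc}{Enc}
\let\epsilon=\varepsilon

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]

\title{On the Computational Optimality of the Median-of-Means Rate\\ under Adversarial Contamination}
\author{Claude}
\date{Autonomous unpublished manuscript}

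\begin{document}
\maketitle

\begin{abstract}
When an adversary modifies a fraction $\alpha$ of the samples, the Median-of-Means (MoM) has bias of order $\sqrt\alpha$ for distributions with finite variance, and of order $\alpha$ for distributions close to a Gaussian. Both rates remain statistically attainable in high dimension, and the first is attained in polynomial time. We prove that the second is not, assuming the randomized Exponential Time Hypothesis. For all fixed $\alpha,\eta>0$ and $c<1$, no polynomial-time estimator has error $c\sqrt\alpha$, even if the covariance is at most the identity, every one-dimensional marginal is within Kolmogorov distance $\eta$ of a Gaussian, and any polynomial number of samples is available. The bound is sharp, including its constant as $\alpha\to0$. It gives a negative answer to the question of Hopkins and Li on mean estimation for resilient distributions, for which they needed a nonstandard strengthening of the Small-Set Expansion Hypothesis. The proof encodes a Boolean formula as a subspace whose sparse vectors all concentrate on one hidden set, and then uses block sums to turn that set into the outliers.
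\end{abstract}

\section{Introduction}
\label{sec:intro}

The Median-of-Means (MoM) estimator splits a sample into blocks and returns the median of the block averages. De Juan and Mazuelas \cite{djm} described its behavior on the real line when an adversary replaces a fraction $\alpha$ of the samples. With blocks of size about $1/\alpha$, its asymptotic bias has order $\sqrt\alpha$. This is minimax optimal under finite variance, but it does not improve on well-behaved distributions. Smaller blocks do better, and give $\alpha^{2/3}$ for sub-exponential distributions and $\alpha$ for Gaussians. The light-tail bounds in \cite{djm}, which build on \cite{minsker}, use only the Kolmogorov distance between a standardized block average and a Gaussian.

The same analysis applies in $\R^d$. One computes MoM in every direction and looks for a point that agrees with all the answers \cite{lm19}. If all marginals are close to Gaussian, this point has bias of order $\alpha$ in every dimension. Computing it is a different matter. The polynomial-time versions of multivariate MoM \cite{hopkins,dl,dkp} have error guarantees of order $\sqrt\alpha$. Better efficient rates are known under additional structure, for example for Gaussian \cite{dkklms}, sub-Gaussian \cite{dhpt} and log-concave \cite{stor} distributions, and for symmetric product and elliptical distributions \cite{nst}. Table~\ref{tab:summary} compares some of these rates.

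\begin{table}[h]
\centering
\caption{Dimension-free asymptotic bias in Euclidean norm, for unknown covariance at most $I$. Constants are omitted except in the last entry, whose lower bound assumes ETH.}
\label{tab:summary}
\vspace{0.1in}
\begin{tabular}{lcc}
\toprule
 & Minimax & Polynomial time\\
\midrule
Finite variance & $\sqrt\alpha$ & $\sqrt\alpha$ \cite{dl,dkp}\\
Gaussian & $\alpha$ & $\alpha\,\mathrm{polylog}(1/\alpha)$ \cite{dkklms}\\
Sub-Gaussian & $\alpha\sqrt{\log(1/\alpha)}$ & $\alpha^{1-\epsilon}$ for every $\epsilon>0$ \cite{dhpt}\\
Nearly Gaussian marginals: $\cP_\eta$, $0<\eta\le\alpha^2$ & $\alpha$ & $(1+o(1))\sqrt\alpha$ [this paper]\\
\bottomrule
\end{tabular}
\end{table}

Whether $\sqrt\alpha$ is a true computational barrier was studied by Hopkins and Li \cite{hl}. They asked if it can be beaten for resilient distributions \cite{scv}, that is, distributions whose mean moves little when a small fraction of the mass is removed \cite[Question~1.9]{hl}. Under the Small-Set Expansion Hypothesis they proved that \emph{certifying} resilience is hard. An estimator, however, does not have to certify anything. A reduction to estimation must produce a sample in which one set of outliers accounts for the heavy tails in \emph{all} directions, since otherwise the estimator has no guarantee to meet. Hopkins and Li obtained this by introducing the Unique Small-Set Expansion Hypothesis, which assumes the required uniqueness. Hardness of approximating sparsity parameters of subspaces \cite{bbhksz,bhat} does not by itself supply it. Statistical query lower bounds \cite{dks} measure the number and accuracy of queries, and not the time needed to process a well-estimated distribution (see \cite[Section~1.1]{hl}).

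This paper derives the barrier from the Exponential Time Hypothesis (ETH), and for distributions much more regular than resilient ones. The contributions are the following.
\begin{itemize}
\item We prove that no polynomial-time estimator has error $c\sqrt\alpha$, $c<1$, for distributions whose marginals are all arbitrarily close to Gaussian. The minimax bias for these distributions has order $\alpha$.
\item We show that the bound is sharp: MoM followed by one reweighting step has error $(1+o(1))\sqrt\alpha$.
\item We obtain the required uniqueness from ETH. It is hard to find a sparse indicator vector in a subspace, even if every vector of the subspace is well spread outside the support of that indicator.
\item We deduce that no error bound in units of the directional standard deviations is attainable in polynomial time, and that multivariate MoM cannot be approximated within any constant factor.
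\end{itemize}

Section~\ref{sec:prem} gives the setting. Section~\ref{sec:main} states the statistical and computational rates, Section~\ref{sec:sparse} presents the subspace construction, and Section~\ref{sec:med} gives the consequences for multivariate medians. Complete proofs are in Appendices~\ref{app:UB} and~\ref{app:LB}.

\textbf{Notations.}
The Euclidean and operator norms are written $\|\cdot\|$, and $\Phi$ is the standard Gaussian distribution function. We write $[s]=\{1,\ldots,s\}$, $\one_S$ for the indicator of $S$, and $e_i$ for a standard basis vector. Entropy, mutual information and relative entropy are $\Ent$, $\MI$ and $\KL$. The letter $C$ denotes an absolute constant that may change between occurrences.

\section{Preliminaries}
\label{sec:prem}

\subsection{Contamination model}
Let $\p$ be a distribution on $\R^d$ with mean $\mu_\p$. For a unit vector $v$, let $\sigma_v^2$ be the variance of $\langle v,X\rangle$ under $\p$.

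\begin{definition}[Adversarial contamination]
The samples $X_1,\ldots,X_n$ are $\alpha$-contaminated if they are obtained from i.i.d.\ samples $X_1^*,\ldots,X_n^*\sim\p$ by replacing at most $\alpha n$ of them in an arbitrary way.
\end{definition}

\begin{definition}[Nearly Gaussian marginals]
For a unit vector $v$ and a block size $m$, let
\[
g_v(m)=\sup_{t\in\R}\Bigl|\P\Bigl[\sum_{i=1}^m\langle v,X_i^*-\mu_\p\rangle\le t\sigma_v\sqrt m\Bigr]-\Phi(t)\Bigr|.
\]
The class $\cP_\eta$ consists of the distributions with $0<\sigma_v\le1$ and $g_v(m)\le\eta$ for all unit vectors $v$ and all $m\ge1$.
\end{definition}

The quantity $g_v(m)$ is the one in \cite[Lemma~A.2]{djm}, applied to the marginal in direction $v$. If $\eta\le\alpha^2$, conditioning $\p\in\cP_\eta$ on an event of probability at least $1-\alpha$ moves its mean by at most $C\alpha\sqrt{\log(1/\alpha)}$; see \eqref{eq:excess}. These distributions are therefore as resilient as a standard Gaussian.

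\subsection{Efficient estimators}
A \emph{polynomial-time estimator} is a randomized algorithm that, in dimension $d$, requests $n(d)\le\mathrm{poly}(d)$ samples and runs in time polynomial in their bit length. We assume $n(d)\to\infty$, which is necessary even for Gaussians. The polynomials may depend arbitrarily on $\alpha$, $\eta$ and the confidence level. All samples in our lower bounds are rational.

We use ETH \cite{ipz} in its randomized form: for some $\epsilon>0$, no bounded-error algorithm decides satisfiability of 3-CNF formulas with $N$ variables in time $O(2^{\epsilon N})$.

\subsection{Multivariate Median-of-Means}
Split the samples into $k=\lfloor n/m\rfloor$ blocks of size $m$. Let $\MoM(v)$ be the median of the $k$ block averages of $\langle v,X_i\rangle$. A multivariate MoM estimator is a minimizer of
\[
R_m(z)=\sup_{\|v\|=1}|\MoM(v)-\langle v,z\rangle|.
\]
By the triangle inequality, every $z\in\R^d$ satisfies
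\begin{equation}
\|z-\mu_\p\|\le R_m(z)+R_m(\mu_\p).\label{eq:tri}
\end{equation}

\section{Optimality of the MoM rate among efficient estimators}
\label{sec:main}

\subsection{The statistical rate}
We begin with the multivariate form of \cite[Lemma~A.2]{djm}, which is routine and serves as the benchmark.

\begin{theorem}
\label{thm:stat}
Let $\p\in\cP_\eta$, and suppose that $\sqrt{(d+\log(2/\delta))/k}+\alpha m+\eta$ is below a small absolute constant. With probability at least $1-\delta$,
\[
R_m(\mu_\p)\le C\Bigl(\sqrt{\frac{d+\log(2/\delta)}{n}}+\alpha\sqrt m+\frac{\eta}{\sqrt m}\Bigr).
\]
\end{theorem}
\begin{proof}
See Appendix~\ref{app:stat}.
\end{proof}

By \eqref{eq:tri}, multivariate MoM with $m=1$ has asymptotic bias $O(\alpha+\eta)$. For $\eta\le\alpha$ this is minimax optimal, because $\cP_\eta$ contains the Gaussians $N(\mu,I)$ \cite{cgr}.

\subsection{The computational lower bound}
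The following is the main result.

\begin{theorem}
\label{thm:main}
Assume ETH, and fix $\alpha\in(0,1/2)$, $\eta>0$, and $c,\delta\in(0,1)$. There is no polynomial-time estimator $\widehat\mu$ such that, for all large $d$, all $\p\in\cP_\eta$ and all adversaries,
\[
\|\widehat\mu-\mu_\p\|\le c\sqrt\alpha
\]
holds with probability at least $1-\delta$.
\end{theorem}

\begin{proof}[Sketch of proof]
Appendix~\ref{app:main} contains the details. Theorem~\ref{thm:sparse} below turns a satisfiable formula into a subspace $V\subseteq\R^d$ containing $\one_S$ for a hidden set $S$. Project random coordinate vectors onto $V$, and add up about $\alpha d/|S|$ of them. With probability about $\alpha$, this block contains a coordinate in $S$, and we regard it as an outlier. The vectors of $V$ are spread outside $S$, so the other blocks satisfy Lindeberg's condition in every direction. After centering and scaling, their mean is close to $-\sqrt\alpha\,\one_S/\|\one_S\|$. An estimate with error $c\sqrt\alpha$ is then correlated with $\one_S$. Its projection onto $V$ has substantial mass on large coordinates, which is impossible for an unsatisfiable formula.
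\end{proof}

On the real line, the bias $\sqrt\alpha$ of MoM on well-behaved distributions \cite[Theorem~3.4]{djm} is removed by taking smaller blocks. Theorem~\ref{thm:main} shows that in high dimension no efficient procedure removes it on $\cP_\eta$. The change from $\eta=0$ is abrupt, since Gaussians admit efficient estimators with bias nearly linear in $\alpha$. The hard samples are i.i.d.\ draws from a mixture, so the theorem also holds in Huber's contamination model.

\subsection{A matching upper bound}
\begin{theorem}
\label{thm:upper}
Let $\alpha>0$ be below a small absolute constant, and let $\eta\le\alpha^2$. There is a polynomial-time estimator such that, uniformly over $\p\in\cP_\eta$ and all adversaries,
\[
\|\widehat\mu-\mu_\p\|\le\sqrt\alpha+C\alpha\sqrt{\log(1/\alpha)}
\]
holds with probability tending to one as $d\to\infty$.
\end{theorem}
\begin{proof}
See Appendix~\ref{app:upper}.
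\end{proof}

The estimator applies the standard spectral reweighting step \cite{cdg} once, starting from an efficient MoM estimate. Theorems~\ref{thm:main} and~\ref{thm:upper} identify the best polynomial-time bias on $\cP_\eta$, $0<\eta\le\alpha^2$, as $(1+o(1))\sqrt\alpha$.

\section{Subspaces with a single sparse support}
\label{sec:sparse}

The normalized indicator of a set of size $\Lambda$ has squared entries $1/\Lambda$ on that set. We ask that, elsewhere, the vectors of a subspace have little mass on entries anywhere near this size. The parameter $q$ below is a large constant.

\begin{definition}
Given $q$ and $\Lambda$, a coordinate $\omega$ is a \emph{peak} of $y\in\R^d$ if $y(\omega)^2\ge1/(\sqrt q\,\Lambda)$. A subspace $V$ is \emph{spread outside} $S$ if every $y\in V$ with $\|y\|\le1$ satisfies
\[
\sum_{\omega\notin S,\ \omega\text{ a peak of }y}y(\omega)^2\le\frac7{\sqrt q}.
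\]
\end{definition}

\begin{theorem}
\label{thm:sparse}
Fix a power $q>1$ of $1024$, an integer $\Delta$, and $\epsilon>0$. There are $p_0>0$ and a randomized algorithm with the following properties for large $N$. The input is a 3-CNF formula with $N$ variables, each in at most $\Delta$ clauses, and at most one satisfying assignment. The output consists of a perfect square $d\le2^{\epsilon N}$, an integer $\Lambda\ge1$ with $\Lambda/d\to0$, and the rational orthogonal projector onto a subspace $V\subseteq\R^d$. The running time is bounded by $d^C$.
\begin{enumerate}
\item[(a)] If the formula is unsatisfiable, then with probability $1-o(1)$, $V$ is spread outside $\emptyset$.
\item[(b)] If it is satisfiable, then with probability at least $p_0$ there is a set $S$ of size $\Lambda$ such that $\one_S\in V$ and $V$ is spread outside $S$.
\end{enumerate}
\end{theorem}

\begin{proof}[Sketch of proof]
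The full argument occupies Appendices~\ref{app:csp}--\ref{app:spread}. We encode the satisfying assignment as a linear map $A$ over $\F_q$, subject to constraints on many constant-size restrictions $AH_j$. A coordinate of $\R^d$ lists one query and one answer for $A$, and one query and one answer for each $AH_j$. The set $S$ consists of the lists in which every answer is correct. A query reveals only one vector of a matrix, and this is why $d$ can be as small as $2^{\epsilon N}$.

The vectors of $V$ are fixed by the Fourier transform in each local pair. By the entropic uncertainty principle, a vector nearly as sparse as $\one_S$ must make most local queries uniform and answer them with an allowed matrix. The vectors of $V$ are also invariant under adding a local pair to the global pair. These additions form an expanding walk on the global queries, which forces the local matrices to come from a single $A$. Once $A$ is identified, even one wrong local answer spreads the mass over $q$ cosets. This last fact gives the uniqueness.
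\end{proof}

Several ingredients come from earlier work. Grouping variables with a distance-two coloring follows \cite{cygan}. The combination of linear constraints with coordinatewise ones resembles the vector-valued constraint problems of \cite{glrsw}, and algebraic-geometry codes were used for multiplication in \cite{cc}. Conditioning on a random set of coordinates is the device of \cite{rt}. An averaging step was used in \cite{hl} to regularize moments in a certification lower bound. To our knowledge, the subspace $V$ and its analysis are new.

\section{Limitations of multivariate medians}
\label{sec:med}

The bounds in \cite{djm} are in units of the standard deviation of $\p$. Their direct analogue in $\R^d$ measures the error in direction $v$ in units of $\sigma_v$. In these units no constant bound can be computed.

\begin{theorem}
\label{thm:scale}
Assume ETH, and fix $\alpha\in(0,1/2)$, $\eta>0$, $\delta\in(0,1)$ and $K\ge1$. There is no polynomial-time estimator such that, for all large $d$, all $\p\in\cP_\eta$ and all adversaries, with probability at least $1-\delta$,
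\[
|\langle v,\widehat\mu-\mu_\p\rangle|\le K\sigma_v\quad\text{for all unit vectors }v.
\]
\end{theorem}

Recall that the halfspace depth of $z$ in a finite sample is the smallest fraction of the sample in a closed halfspace containing $z$.

\begin{corollary}
\label{cor:med}
Assume ETH, and fix $m\ge1$, $K\ge1$ and $\epsilon\in(0,1/4)$. Neither of the following tasks has a bounded-error polynomial-time algorithm.
\begin{enumerate}
\item[(a)] Given a sample, find $z$ with $R_m(z)\le K\inf R_m$.
\item[(b)] Given a sample for which some point has halfspace depth at least $1/2-\epsilon$, find a point of depth at least $\epsilon$.
\end{enumerate}
\end{corollary}
\begin{proof}[Proofs]
See Appendix~\ref{app:main}.
\end{proof}

Exact computation of several robust estimators has long been known to be hard \cite{bernholt}. The corollary concerns coarse approximations, and it holds on contaminated samples from distributions for which the exact estimators work well.

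\section{Conclusion}
Under ETH, the bias $\sqrt\alpha$ that MoM attains with finite variance alone is the best that polynomial-time estimators attain when all marginals are nearly Gaussian. Closeness to a Gaussian in each direction gives the optimal statistical rate, but it does not improve the order of the efficient one.

Two limitations remain. The time lower bound is superpolynomial, and it does not exclude quasi-polynomial algorithms. Also, a small part of the variance of our marginals may lie very far out in the tails, so we do not obtain bounds on moments of any fixed order above two. The corresponding question for bounded higher moments \cite[Question~1.4]{hl}, on which see also \cite{ht}, is not settled here.

\appendix

\section{Proofs for Upper Bounds}
\label{app:UB}

\subsection{Proof of Theorem~\ref{thm:stat}}
\label{app:stat}
Halfspaces have VC dimension $d+1$. With probability at least $1-\delta$, the fraction of clean block averages in every halfspace is within $C\sqrt{(d+\log(2/\delta))/k}$ of its expectation. The adversary changes at most $\alpha n\le2\alpha mk$ block averages. Hence, in every direction, the empirical distribution function of the standardized block averages is within
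\[
t=C\sqrt{(d+\log(2/\delta))/k}+2\alpha m+\eta
\]
of $\Phi$. For $t\le1/4$, every median of such a distribution has absolute value at most $\Phi^{-1}(1/2+t)\le3t$. Thus $|\MoM(v)-\langle v,\mu_\p\rangle|\le3t\sigma_v/\sqrt m$, and $km\ge n/2$ completes the proof.\qed

\subsection{Proof of Theorem~\ref{thm:upper}}
\label{app:upper}
Put $Z_i=X_i^*-\mu_\p$ and $t=\sqrt{2\log(1/\alpha)}$. For a unit vector $v$ and $x>0$, the definition of $\cP_\eta$ and Chebyshev's inequality give $\P[\langle v,Z_1\rangle>x]\le1-\Phi(x)+\min\{\eta,x^{-2}\}$. Integrating,
\begin{equation}
\E(\langle v,Z_1\rangle-t)_+\le e^{-t^2/2}+2\sqrt\eta\le3\alpha.\label{eq:excess}
\end{equation}
In particular $\|\E[Z_1\one_E]\|\le\alpha t+3\alpha$ whenever $\P[E]\le\alpha$, which is the resilience bound stated in Section~\ref{sec:prem}.

Take $n=d^3$ and $I=\{i:\|Z_i\|^2\le2d/\alpha\}$. With probability tending to one,
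\[
|I|\ge(1-\alpha)n,\quad
\Bigl\|\frac1n\sum_{i\in I}Z_iZ_i^\top\Bigr\|\le1+\alpha,\quad
\Bigl\|\frac1n\sum_iZ_i\Bigr\|\le\alpha,\quad
\sup_{\|v\|=1}\frac1n\sum_i(\langle v,Z_i\rangle-t)_+\le4\alpha.
\]
The first bound holds because $\P[i\notin I]\le\alpha/2$. The second and third follow from Chebyshev's inequality, since the total variances are at most $2d^2/(\alpha n)$ and $d/n$. The fourth follows from \eqref{eq:excess}, since symmetrization and contraction bound the expected uniform deviation by $C\sqrt{d/n}$.

The MoM-based estimator of \cite{dkp} runs in polynomial time. For covariance at most $I$ and $\alpha$-contaminated samples, its error is $O(\sqrt{(d+\log(1/\delta))/n}+\sqrt\alpha)$ with probability $1-\delta$. Use it with $\delta=1/d$ to obtain $\mu_0$ with $\|\mu_0-\mu_\p\|\le C\sqrt\alpha$. By semidefinite programming, find weights $w_i\in[0,1/n]$ with $\sum_iw_i\ge1-2\alpha$ that minimize, up to an additive $\alpha$,
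\[
\Bigl\|\sum_iw_i(X_i-\mu_0)(X_i-\mu_0)^\top\Bigr\|.
\]
Weights $1/n$ on the unmodified indices of $I$ are feasible, so the value is at most $1+C\sqrt\alpha$. Return $\widehat\mu=\mu_0+\sum_iw_i(X_i-\mu_0)$. If $O$ is the set of modified indices, then
\[
\widehat\mu-\mu_\p=\sum_{i\in O}w_i(X_i-\mu_0)+\sum_{i\notin O}w_iZ_i+\Bigl(1-\sum_{i\notin O}w_i\Bigr)(\mu_0-\mu_\p).
\]
The first term has norm at most $\sqrt\alpha+C\alpha$ by Cauchy--Schwarz. The second equals $n^{-1}\sum_iZ_i-\sum_iw_i'Z_i$, where $w_i'\in[0,1/n]$ and $\sum_iw_i'\le3\alpha$. Its norm is therefore at most $\alpha+3\alpha t+4\alpha$. The third has norm at most $C\alpha^{3/2}$.\qed

\section{Proofs for Lower Bounds}
\label{app:LB}

Throughout, $\F=\F_q$ has characteristic two, and $\chi(t)=(-1)^{\mathrm{Tr}(t)}$ is its standard additive character. The graph of a matrix $M$ is $\{(u,Mu)\}$. A square matrix is \emph{alternating} if $u\cdot Mu=0$ for all $u$; equivalently, it is symmetric with zero diagonal.

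\subsection{A system of matrix constraints}
\label{app:csp}

We need a standard family of codes that is compatible with multiplication.

\begin{lemma}
\label{lem:code}
For $t\ge2$ one can construct in polynomial time an integer $s\in[t,1000t]$, a linear map $\Enc:\F^t\to\F^s$ whose first $t$ coordinates are the identity, and a subspace $\cD\subseteq\F^s$, with two properties. Every nonzero vector of $\cD$ has at least $s/2$ nonzero entries, and $\cD$ contains all coordinatewise products of at most four vectors from the image of $\Enc$.
\end{lemma}
\begin{proof}
Let $i$ be minimal with $32^i\ge t$. The $i$-th field in the Garcia--Stichtenoth tower over $\F_{1024}$ has genus $g\le32^i$, a rational place $P_\infty$, and at least $s=31\cdot32^i$ other rational places \cite{gs}. The evaluation codes of the spaces $L(aP_\infty)$ at these $s$ places are computable in polynomial time \cite{shum}. By Riemann--Roch, evaluation of $L((t+2g)P_\infty)$ at the first $t$ places is onto. A linear right inverse, followed by evaluation at all $s$ places, defines $\Enc$. Let $\cD$ be the evaluation code of $L(4(t+2g)P_\infty)$. It contains the required products, and a nonzero function in this space has at most $12\cdot32^i<s/2$ zeros. Extending scalars to $\F$ preserves both properties.
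\end{proof}

\begin{lemma}
\label{lem:csp}
For all $\Delta$ and $r$ there is $b$ with the following property. From a 3-CNF formula with $N$ variables, each in at most $\Delta$ clauses, one can compute in polynomial time matrices $H_1,\ldots,H_s\in\F^{\ell\times b}$ and nonempty sets $\cM_1,\ldots,\cM_s$ of alternating $b\times b$ matrices, where $s$ and $\ell$ grow linearly in $N$ and
\[
\ell\le bs\le8000N/r+O(1).
\]
Call $A\in\F^{b\times\ell}$ a \emph{solution} if $AH_j\in\cM_j$ for all $j$, and let $R_j\subseteq\F^{2b}$ be the union of the graphs of the matrices in $\cM_j$. Then:
\begin{enumerate}
\item[(C1)] every nonzero $a\in\F^\ell$ has $a^\top H_j\ne0$ for at least $s/2$ indices $j$;
\item[(C2)] if $AH_j\in\cM_j$ for more than $s/2$ indices $j$, then $A$ is a solution;
\item[(C3)] solutions are in bijection with satisfying assignments;
\item[(C4)] a matrix whose graph is contained in $R_j$ belongs to $\cM_j$.
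\end{enumerate}
\end{lemma}

\begin{proof}
\emph{Grouping the variables.} Split the variables into $T=\lceil N/r\rceil$ groups of size at most $r$. The neighborhood $\mathcal N(h)$ of a group $h$ consists of $h$ and the groups that share a clause with it, so $|\mathcal N(h)|\le2r\Delta+1$. Greedily color the groups with $(2r\Delta+1)^2$ colors so that each neighborhood contains distinct colors. Put $k=r(2r\Delta+1)^2$, and reserve $r$ coordinates of $\F^k$ for each color.

An assignment defines vectors $X_h,Y_h\in\F^k$. The vector $X_h$ holds the bits of group $h$ in the coordinates of its color and is zero elsewhere, and
\begin{equation}
Y_h=\sum_{h'\in\mathcal N(h)}X_{h'}.\label{eq:wire}
\end{equation}
Every variable of a clause meeting group $h$ can be read from a known coordinate of $Y_h$. Hence satisfying assignments correspond bijectively to families $(X_h,Y_h)$ satisfying \eqref{eq:wire} and at most $k$ equations of degree at most three on each vector. For $X_h$ these are $z(z+1)=0$ or $z=0$, one per coordinate. For $Y_h$ there is one equation per clause meeting $h$.

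Put $t=\lceil2T/k\rceil$. Add vectors constrained to be zero, and relabel the resulting $kt$ vectors as $U_{i,j}$, for $(i,j)\in[k]\times[t]$. The constraints now have two forms. First, $F_{i,j}(U_{i,j})=0$ for polynomial maps $F_{i,j}:\F^k\to\F^k$ of degree at most three. Second, for each coordinate $l\in[k]$, the array $(U_{i,j}(l))_{i,j}$ lies in the subspace $\cC_1\subseteq\F^{k\times t}$ defined by \eqref{eq:wire}. This subspace does not depend on $l$.

\emph{Encoding.} Take $s,\Enc,\cD$ from Lemma~\ref{lem:code}. For each $i$, extend $F_{i,j}$ from $j\in[t]$ to $j\in[s]$ by applying $\Enc$ to each sequence of coefficients. Let $b=4k$, and let $\cM_j$ consist of the matrices
\[
\begin{pmatrix}0&0&U&0\\0&0&0&Z\\U^\top&0&0&0\\0&Z^\top&0&0\end{pmatrix},
\qquad U,Z\in\F^{k\times k},\quad Ze_i=F_{i,j}(Ue_i)\text{ for all }i\in[k].
\]
These matrices are alternating. Let $\cC$ be the space of arrays $a\in\F^{b\times s}$ such that:
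\begin{itemize}
\item $a(h,\cdot)\in\cD$ for all $h\in[b]$;
\item $a(2k+i,\cdot)$ is in the image of $\Enc$ for $i\in[k]$, and $(a(2k+i,j))_{i\le k,j\le t}\in\cC_1$;
\item $a(3k+i,j)=0$ for $i\in[k]$ and $j\in[t]$.
\end{itemize}
Choose a basis $a_1,\ldots,a_\ell$ of $\cC$, and let $H_j$ have rows $a_1(\cdot,j),\ldots,a_\ell(\cdot,j)$. Then $t\le\ell\le bs\le4000kt$, which gives the size bounds. Property (C1) follows from the distance of $\cD$. The map $A\mapsto(M_j)_j=(AH_j)_j$ is a bijection onto the families for which each row array $(M_j(l,h))_{h,j}$, $l\in[b]$, belongs to $\cC$.

\emph{Verification.} Membership of $M_j$ in $\cM_j$ is described by equations of three types: an entry is zero, two transposed entries agree, or a coordinate of $Ze_i-F_{i,j}(Ue_i)$ is zero. As $j$ varies, the values of any one of these expressions form a vector of $\cD$. For the third type, this uses that the entries of $U$ and the coefficients of $F_{i,j}$ form vectors in the image of $\Enc$. An equation that fails once therefore fails at least $s/2$ times. This proves (C2).

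In a solution, $Z=0$ for $j\le t$, so the columns of the blocks $U$ for $j\le t$ satisfy all the constraints above. Conversely, vectors $U_{i,j}$ satisfying those constraints extend to exactly one solution: $\Enc$ determines the remaining blocks $U$, and these determine the blocks $Z$. This proves (C3).

Finally, $M\in\cM_j$ if and only if $u\cdot Mu=0$ for all $u$, each $Me_h$ has the prescribed zeros, and each $M(e_{2k+i}+e_{3k+i})$ has the form $(z,F_{i,j}(z),0,0)$. Each condition involves a single pair $(u,Mu)$. This proves (C4).
\end{proof}

\subsection{The subspace}
\label{app:V}
Take the system from Lemma~\ref{lem:csp}. The coordinates of $\R^d$ are indexed by the set $\Omega$ of lists
\[
\omega=(\xi,x),\qquad\xi=(u_0,w_0)\in\F^\ell\times\F^b,\qquad x=(x_1,\ldots,x_s),\qquad x_j=(u_j,w_j)\in\F^b\times\F^b.
\]
Thus $d=q^{\ell+b+2bs}$, and we set $\Lambda=q^{\ell+bs}$. On $\F^b\times\F^b$ we use the unitary Fourier transform
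\[
\widehat f(u,w)=q^{-b}\sum_{u',w'}\chi(u\cdot w'+w\cdot u')f(u',w').
\]
Let $\Gamma\subseteq\F^\ell$ contain each point independently with probability $\theta$, where $\theta$ is a small power of $1/2$. Define $V$ as the space of functions $y:\Omega\to\R$ such that:
\begin{enumerate}
\item[(V1)] $y(\xi,x)=0$ unless $x_j\in R_j$ for every $j\in[s]$;
\item[(V2)] $y$ is fixed by the Fourier transform in the variable $x_j$, for every $j\in[s]$;
\item[(V3)] $y$ is unchanged when any one of $\xi,x_1,\ldots,x_s$ is multiplied by a nonzero scalar;
\item[(V4)] $y(\xi+t(H_ju_j,w_j),x)=y(\xi,x)$ for every $j\in[s]$ and $t\in\F$;
\item[(V5)] $\sum_{u_0}\chi(a\cdot u_0)\,y(u_0,w_0,x)=0$ for every $a\notin\Gamma$ and all $w_0,x$.
\end{enumerate}
These are at most $d^C$ rational linear equations. If the formula is satisfiable, let $A$ be the unique solution, let $G$ be its graph, and put
\[
S=\{(\xi,x):\ \xi\in G,\ w_j=AH_ju_j\text{ for all }j\in[s]\},
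\]
so that $|S|=\Lambda$. If the formula is unsatisfiable, put $G=\emptyset$ and $S=\emptyset$.

\begin{lemma}
\label{lem:complete}
If the formula is satisfiable and $\Gamma$ contains the row space of $A$, then $\one_S\in V$.
\end{lemma}
\begin{proof}
Conditions (V1) and (V3) are immediate. The graph of an alternating matrix is its own orthogonal complement for the pairing $u\cdot w'+w\cdot u'$, which gives (V2). If $w_j=AH_ju_j$ for every $j$, then every $(H_ju_j,w_j)$ lies in $G$, and (V4) follows. For any other $x$, both sides of (V4) vanish. Finally, a function of $Au_0$ has Fourier support in the row space of $A$, which gives (V5).
\end{proof}

Call $\Gamma$ \emph{good} if every $f:\F^\ell\to\R$ with Fourier support in $\Gamma$ satisfies
\begin{equation}
\|f\one_E\|^2\le2\theta\|f\|^2\quad\text{whenever }|E|\le q^\ell/\ell^6.\label{eq:good}
\end{equation}
We use the following case of the restricted isometry theorem of \cite{rv}. Keep each row of an orthogonal $L\times L$ matrix with entries $\pm L^{-1/2}$ independently with fixed probability $\theta$. With probability $1-o(1)$ as $L\to\infty$, every submatrix formed by the kept rows and at most $L/\log^5L$ columns has squared operator norm at most $2\theta$. Applying this to the Fourier matrix of $\F^\ell$ and transposing shows that $\Gamma$ is good with probability $1-o(1)$.

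\subsection{Three Fourier lemmas}
\label{app:fourier}

Let $V_j$ be the space of real functions $f$ on $\F^{2b}$ that are supported on $R_j$, are invariant under nonzero scalars, and satisfy $\widehat f=f$. Let $\mathcal K_j$ be the convex hull of the distributions $f^2$ for unit vectors $f\in V_j$. Write $\mathsf U_M$ for the uniform distribution on the graph of $M$.

\begin{lemma}
\label{lem:entropy}
Every $\nu\in\mathcal K_j$ has $\Ent(\nu)\ge b\log q$. For every $\epsilon>0$ there is $\epsilon'>0$, depending only on $\epsilon,q,b$, such that $\Ent(\nu)\le b\log q+\epsilon'$ implies $\min_{M\in\cM_j}\|\nu-\mathsf U_M\|_1\le\epsilon$.
\end{lemma}
\begin{proof}
The entropic uncertainty principle on a finite abelian group $\mathcal G$ states that a unit vector $f$ satisfies $\Ent(|f|^2)+\Ent(|\widehat f|^2)\ge\log|\mathcal G|$. Equality holds only if $f$ is a multiple of a character times the indicator of a coset of a subgroup \cite{op}. Thus a unit vector $f\in V_j$ has $\Ent(f^2)\ge b\log q$, and in case of equality $f^2$ is uniform on a coset $z+L$ of size $q^b$.

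This coset is invariant under nonzero scalars. So is its difference set $L$, which is therefore an $\F$-subspace. For $t\notin\{0,1\}$ we have $(t-1)z\in L$, so $z\in L$. Hence $L\subseteq R_j$ is a subspace of dimension $b$. Since $R_j$ contains no pair $(0,w)$ with $w\ne0$, the subspace $L$ is the graph of a matrix. That matrix is in $\cM_j$ by (C4).

By strict concavity of entropy, the same bound and equality cases hold on $\mathcal K_j$. The second assertion follows because $\mathcal K_j$ is compact and there are finitely many possible sets $R_j$ for given $q,b$.
\end{proof}

The next bound uses the finite-field Stein--Tomas decomposition, as in \cite{mt}.

\begin{lemma}
\label{lem:cone}
Let $y\in V$, fix $\xi$, and put $f=y(\xi,\cdot)$. For every set $E$ of values of $x$,
\[
\|f\one_E\|^2\le\Bigl(\frac1q+\frac{|E|}{q^{bs}}\Bigr)\|f\|^2.
\]
\end{lemma}
\begin{proof}
Put $D=q^{bs}$ and write $x=(u,w)\in\F^{bs}\times\F^{bs}$. By (V1), $f$ is supported on the cone $u\cdot w=0$. By (V2), so is its Fourier transform. Thus $f=Kf$, where $K$ is the orthogonal projection onto functions with Fourier support in the cone. The operator $K$ is convolution with
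\[
(u,w)\longmapsto\frac1{qD^2}\sum_{t\in\F}\ \sum_{u',w'}\chi(t\,u'\cdot w'+u\cdot w'+w\cdot u').
\]
The term $t=0$ contributes $1/q$ times the identity operator. For $t\ne0$, summing over $w'$ forces $tu'=u$, so the inner sum has absolute value $D$. All entries of $K-I/q$ are therefore at most $1/D$ in absolute value. It follows that $\|\one_EK\|^2=\|\one_EK\one_E\|\le1/q+|E|/D$.
\end{proof}

For a distribution $\pi$ on a finite $\F$-vector space and a subspace $L$, let $\pi*L$ be the average of the translates of $\pi$ by elements of $L$. For a space $W$ of linear functionals, let $W^\perp$ be their common kernel.

\begin{lemma}
\label{lem:mix}
Let $L$ be a random subspace. Suppose that every linear functional outside the space $W$ is nonzero on $L$ with probability at least $\gamma$. Then
\[
\|\pi-\pi*W^\perp\|_1\le4\bigl(\gamma^{-1}\,\E\|\pi-\pi*L\|_1\bigr)^{1/2}.
\]
\end{lemma}
\begin{proof}
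Let $f=\sqrt\pi$, and index its Fourier coefficients by linear functionals. The function $\sqrt{\pi*L}$ is $L$-invariant, and $\|f-\sqrt{\pi*L}\|^2\le\|\pi-\pi*L\|_1$. So the squared Fourier coefficients of $f$ at functionals that are nonzero on $L$ sum to at most $\|\pi-\pi*L\|_1$. Let $h$ be the part of $f$ with Fourier support in $W$. Averaging over $L$ gives $\|f-h\|^2\le\gamma^{-1}\E\|\pi-\pi*L\|_1$. Now $h^2$ is $W^\perp$-invariant and $\|\pi-h^2\|_1\le2\|f-h\|$. Averaging translates contracts the $\ell_1$ norm, so $\|\pi-\pi*W^\perp\|_1\le2\|\pi-h^2\|_1$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:sparse}}
\label{app:spread}

\begin{lemma}
\label{lem:spread}
There are $\theta>0$ and $s_0$, depending only on $q$ and $b$, such that if $s\ge s_0$ and $\Gamma$ is good, then $V$ is spread outside $S$.
\end{lemma}

\begin{proof}
In this proof, $o(1)$ refers to $\theta\to0$ and $s\to\infty$ with $q,b$ fixed, uniformly in all other data. Normalizing a vector of norm less than one only enlarges its set of peaks and their mass, so it suffices to treat a unit vector $y\in V$.

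Let $P=y^2$, a probability distribution on $\Omega$. Let $B$ be the set of all peaks of $y$, including those in $S$, and put $\lambda=P(B)$. Then $|B|\le\sqrt q\,\Lambda$. We may assume $\lambda>7/\sqrt q$, since otherwise there is nothing to prove. Let $P'=P(\cdot\mid B)$. Because $B$ is a level set of $P$, the distribution $P'$ has the invariances (V3) and (V4). Unless stated otherwise, $(\xi,x)$ has law $P'$.

\emph{Step 1: the local pairs have nearly minimal entropy.} The set of $u_0$ whose $P$-probability is at least $\ell^6q^{-\ell}$ has size at most $q^\ell/\ell^6$. By (V5) and \eqref{eq:good}, applied for each fixed $(w_0,x)$, it has $P$-probability at most $2\theta$. Since $P'\le P/\lambda$ and $\ell\le bs$,
\[
\Ent(u_0)\ge(1-2\theta/\lambda)\bigl(\ell\log q-\log(\ell^6/\lambda)\bigr)\ge\ell\log q-o(s).
\]
On the other hand, $\Ent(\xi,x)\le\log|B|\le(\ell+bs+1/2)\log q$. Therefore
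\begin{equation}
\Ent(x\mid\xi)\le sb\log q+o(s).\label{eq:low}
\end{equation}

\emph{Step 2: a typical local pair follows an allowed matrix.} Order $[s]$ uniformly at random, and choose $i$ uniformly in $\{0,\ldots,s-1\}$. Let $J$ consist of the first $i$ indices, and let $j$ be the next one. Let $\nu'$ and $\nu$ be the conditional laws of $x_j$ given $(\xi,x_J)$ under $P'$ and $P$, respectively. Expectations below include these choices. The chain rules and \eqref{eq:low} give
\[
\E\,\Ent(\nu')\le b\log q+o(1),\qquad
\E\KL(\nu'\,\|\,\nu)\le\frac{\KL(P'\,\|\,P)}s=\frac{\log(1/\lambda)}s=o(1).
\]
By Pinsker's inequality, $\E\|\nu'-\nu\|_1=o(1)$. Entropy is uniformly continuous on distributions over $\F^{2b}$, so $\E\,\Ent(\nu)\le b\log q+o(1)$.

By (V1)--(V3), fixing all variables of $y$ except $x_j$ gives a function in $V_j$. Hence $\nu\in\mathcal K_j$. Lemma~\ref{lem:entropy} and Markov's inequality now yield
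\begin{equation}
\E\min_{M\in\cM_j}\|\nu'-\mathsf U_M\|_1=o(1).\label{eq:local}
\end{equation}
From now on, take $i$ uniform in $\{0,\ldots,\lceil s/4\rceil-1\}$, so that $|J|<s/4$. This multiplies the left side of \eqref{eq:local} by at most four. Given $J$, the index $j$ is uniform outside $J$.

\emph{Step 3: the global query is nearly uniform.} Let $\pi_0$ be the law of $u_0$ given $x_J$. The first component of each $\mathsf U_M$ is uniform. By \eqref{eq:local}, the law of $(u_0,u_j)$ given $x_J$ is thus within expected $\ell_1$ distance $o(1)$ of the product of $\pi_0$ and the uniform law. By (V4), $u_0+H_ju_j$ also has law $\pi_0$ given $x_J$. Consequently
\[
\E\|\pi_0-\pi_0*(H_j\F^b)\|_1=o(1).
\]
By (C1), each nonzero functional is nonzero on $H_j\F^b$ for at least $s/4$ indices outside $J$. Apply Lemma~\ref{lem:mix} for each $(J,x_J)$, with $W=\{0\}$ and $\gamma=1/4$, and average. The expected $\ell_1$ distance from $\pi_0$ to the uniform law is $o(1)$.

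\emph{Step 4: a typical local pair is nearly independent of the global pair.} The laws of $J$ and $J\cup\{j\}$ differ by at most $4/s$ in total variation, so the conclusion of Step~3 also holds given $x_{J\cup\{j\}}$. Thus, given $x_J$, the law of $(u_0,x_j)$ is within expected $\ell_1$ distance $o(1)$ of the product of its marginals. Since $x_j$ takes only $q^{2b}$ values, continuity of entropy gives $\E\,\MI(u_0;x_j\mid x_J)=o(1)$. The chain rule also gives
\[
\E\,\MI(w_0;x_j\mid u_0,x_J)\le\frac{\Ent(w_0)}{\lceil s/4\rceil}\le\frac{4b\log q}s.
\]
Adding the two bounds, $\E\,\MI(\xi;x_j\mid x_J)=o(1)$.

Let $\pi$ be the law of $\xi$ given $x_J$. For each $j\notin J$, choose $M_j\in\cM_j$ so that $\mathsf U_{M_j}$ is nearest to the law of $x_j$ given $x_J$. These matrices depend on $(J,x_J)$ but not on $\xi$. By Pinsker's inequality and \eqref{eq:local}, the law of $(\xi,x_j)$ given $x_J$ is within expected $\ell_1$ distance $o(1)$ of $\pi\otimes\mathsf U_{M_j}$. Using (V4) again,
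\begin{equation}
\E\|\pi-\pi*L_j\|_1=o(1),\qquad L_j=\{(H_ju,M_ju):u\in\F^b\}.\label{eq:inv}
\end{equation}

\emph{Step 5: the global pair can concentrate only on $G$.} Fix $(J,x_J)$. Identify $(a,c)\in\F^\ell\times\F^b$ with the functional $a\cdot u_0+c\cdot w_0$. It vanishes on $L_j$ exactly when
\begin{equation}
a^\top H_j=c^\top M_j.\label{eq:ann}
\end{equation}
Let $\gamma=1/(5(b+1))$. Let $\mathcal Z$ be the set of functionals that violate \eqref{eq:ann} for at most a fraction $\gamma$ of the indices outside $J$, and let $W$ be its span. Any collection of at most $b+1$ elements of $\mathcal Z$ satisfies \eqref{eq:ann} simultaneously for at least $s-s/4-s/5>s/2$ indices. By (C1), a linear combination of such a collection that has $c=0$ must have $a=0$. Hence any $b+1$ elements of $\mathcal Z$ are linearly dependent, $\dim W\le b$, and $(a,c)\mapsto c$ is injective on $W$.

Put $\widetilde\pi=\pi*W^\perp$. We claim that
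\begin{equation}
\widetilde\pi(\xi)\le2q^{-\ell-1}\quad\text{for all }\xi\notin G.\label{eq:atoms}
\end{equation}
If $\dim W<b$, this holds because $|W^\perp|\ge q^{\ell+1}$. If $\dim W=b$, then $W=\{(A'^\top c,c):c\in\F^b\}$ for a matrix $A'$. Applying \eqref{eq:ann} to a basis of $W$ taken from $\mathcal Z$ shows that $A'H_j=M_j\in\cM_j$ for more than $s/2$ indices. By (C2), $A'$ is a solution. So the formula is satisfiable, $A'=A$, and $W^\perp=G$. The law $\widetilde\pi$ is constant on cosets of $G$ and, by (V3), invariant under nonzero scalars. Its value at a point outside $G$ is therefore repeated at least $(q-1)q^\ell$ times. This proves \eqref{eq:atoms}.

By Lemma~\ref{lem:mix} and \eqref{eq:inv}, $\E\|\pi-\widetilde\pi\|_1=o(1)$. Averaging over $(J,x_J)$, the marginal law $P'(\xi)$ is within $\ell_1$ distance $o(1)$ of a law satisfying \eqref{eq:atoms}. It follows that
\[
T=\{\xi\notin G:P'(\xi)>4q^{-\ell-1}\}\qquad\text{has}\qquad P'[\xi\in T]=o(1).
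\]

\emph{Step 6: the mass of the peaks.} We split $B\setminus S$ according to $\xi$. The part with $\xi\in T$ has $P$-mass at most $\lambda P'[\xi\in T]=o(1)$.

For $\xi\notin G\cup T$, the section $B_\xi=\{x:(\xi,x)\in B\}$ satisfies
\[
|B_\xi|\le\sqrt q\,\Lambda\cdot\lambda P'(\xi)\le4q^{bs}/\sqrt q.
\]
By Lemma~\ref{lem:cone}, these sections have total $P$-mass at most $1/q+4/\sqrt q$.

Finally, suppose that $\xi\in G$ and $(\xi,x)\notin S$. Then $w_j\ne AH_ju_j$ for some $j$, so the vector $h=(H_ju_j,w_j)$ is outside $G$. For this fixed $x$, the $q$ cosets $G+th$ are disjoint, and by (V4) they have equal mass under $P(\cdot,x)$. Summing over $x$, this part has mass at most $1/q$.

Altogether $P(B\setminus S)\le2/q+4/\sqrt q+o(1)$, which is at most $7/\sqrt q$ for small $\theta$ and large $s$.
\end{proof}

To prove Theorem~\ref{thm:sparse}, choose $r>24000\log_2(q)/\epsilon$ in Lemma~\ref{lem:csp}. Then $d\le q^{3bs+b}\le2^{\epsilon N}$ for large $N$, $d$ is a perfect square, and $\Lambda/d=q^{-b-bs}\to0$. Choose $\theta$ by Lemma~\ref{lem:spread}. The projector onto $V$ is computed by rational linear algebra in time $d^C$. The set $\Gamma$ is good with probability $1-o(1)$, which proves (a). In the satisfiable case, $\Gamma$ contains the row space of $A$ with probability at least $\theta^{q^b}$. Lemmas~\ref{lem:complete} and~\ref{lem:spread} then prove (b) with $p_0=\theta^{q^b}/2$.\qed

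\subsection{From subspaces to contaminated samples}
\label{app:blocks}

Fix rational numbers $\alpha_1,\tau\in(0,1/2)$. Let $\Pi$ be the projector onto $V$, and set
\[
\rho=\Lambda/d,\qquad m=\bigl\lfloor\sqrt{\alpha_1/\rho}\bigr\rfloor^2,\qquad
\varphi(\omega)=\sqrt d\,\Pi e_\omega-\frac{\Pi\one_\Omega}{\sqrt d}.
\]
Then $m\rho\le\alpha_1$, and $m\rho\to\alpha_1$ as $\rho\to0$. Draw independent uniform $\omega_1,\ldots,\omega_m\in\Omega$ and $\zeta_1,\ldots,\zeta_m\in\{-1,1\}^d$, and form the block sum
\[
Y=\frac{1-\tau}{\sqrt m}\sum_{i=1}^m\bigl(\varphi(\omega_i)+\tau\zeta_i\bigr).
\]
The vector $Y$ is rational. It can be sampled exactly in time $d^C$, without knowledge of $S$.

\begin{lemma}
\label{lem:blocks}
Let $\eta>0$, let $q$ be large enough in terms of $\alpha_1,\tau,\eta$, and let $\rho$ be sufficiently small. Suppose that $|S|=\Lambda$, $\one_S\in V$, and $V$ is spread outside $S$. The event that no $\omega_i$ lies in $S$ has probability at least $1-\alpha_1$, and the law $\p$ of $Y$ given this event belongs to $\cP_\eta$. Moreover, for $v_S=\one_S/\sqrt\Lambda$,
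\[
\sigma_{v_S}\le\tau,\qquad\bigl\|\mu_\p+(1-\tau)\sqrt{\alpha_1}\,v_S\bigr\|\to0\quad\text{as }\rho\to0.
\]
\end{lemma}

\begin{proof}
The event has probability $(1-\rho)^m\ge1-\alpha_1$. Given the event, the $\omega_i$ are independent and uniform on $\Omega\setminus S$. All expectations below are conditional on it. Since $\Pi\one_S=\one_S$,
\[
\E\varphi(\omega_1)=\frac1{1-\rho}\Bigl(\rho\,\frac{\Pi\one_\Omega}{\sqrt d}-\sqrt\rho\,v_S\Bigr).
\]
As $\|\Pi\one_\Omega\|\le\sqrt d$ and $\rho\sqrt m\to0$, this gives the assertion about $\mu_\p$.

For a unit vector $v$, put $f=\sqrt d\,(\Pi v)(\omega_1)$. Then $\E f^2\le1/(1-\rho)$ and
\[
\sigma_v^2=(1-\tau)^2(\mathrm{Var}\,f+\tau^2).
\]
This lies in $(0,1]$ for small $\rho$, because $(1-\tau)^2(1+\tau^2)<1$. For $v=v_S$ we have $f=0$, so $\sigma_{v_S}\le\tau$.

Let $t=q^{-1/4}\rho^{-1/2}$. Since $V$ is spread outside $S$, we have $\E[f^2\one\{|f|\ge t\}]\le8/\sqrt q$ for small $\rho$. Also $|\E f|\le2\le t$. Thus $|f-\E f|>2t$ implies $|f|\ge t$ and $|f-\E f|\le2|f|$, and so
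\[
\E\bigl[(f-\E f)^2\one\{|f-\E f|>2t\}\bigr]\le32/\sqrt q.
\]
We use the Berry--Esseen theorem in Lindeberg's form \cite{cs}. If $W_i$ are independent and centered with $\sum_i\E W_i^2=1$, then for every $\kappa>0$ the distribution function of $\sum_iW_i$ is within $C(\kappa+\sum_i\E[W_i^2\one\{|W_i|>\kappa\}])$ of $\Phi$. Apply this to the standardized sum of $m'$ independent copies of $\langle v,Y\rangle$, treating each coordinate of each $\zeta_i$ as a separate summand. Take $\kappa=2t/(\tau\sqrt m)$. The summands coming from the $\zeta_i$ are at most $1/\sqrt m\le\kappa$ in absolute value. Since $\mathrm{Var}\,f+\tau^2\ge\tau^2$, we obtain for all $m'\ge1$
\[
g_v(m')\le C\Bigl(\frac1{\tau\sqrt{\alpha_1}\,q^{1/4}}+\frac1{\tau^2\sqrt q}\Bigr).
\]
This is at most $\eta$ for large $q$.
\end{proof}

\subsection{Proofs of Theorems~\ref{thm:main} and~\ref{thm:scale} and Corollary~\ref{cor:med}}
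\label{app:main}

\begin{proof}[Proof of Theorems~\ref{thm:main} and~\ref{thm:scale}]
Suppose that an estimator as in either theorem exists. We first fix rational $\alpha_1<\alpha$ and $\tau$, and a constant $\gamma>0$, such that for the distribution in Lemma~\ref{lem:blocks} and small $\rho$, a successful estimate is nonzero and satisfies
\begin{equation}
|\langle\widehat\mu,v_S\rangle|\ge\gamma\|\widehat\mu\|.\label{eq:corr}
\end{equation}
For Theorem~\ref{thm:main}, choose $\alpha_1,\tau$ with $c'=(1-\tau)\sqrt{\alpha_1}-c\sqrt\alpha>0$. A successful estimate has $|\langle\widehat\mu,v_S\rangle|\ge c'/2$ and $\|\widehat\mu\|\le2$, so take $\gamma=c'/4$. For Theorem~\ref{thm:scale}, choose any $\alpha_1\in(0,\alpha)$ and $\tau\le\sqrt{\alpha_1}/(4K)$. A successful estimate has
\[
|\langle\widehat\mu,v_S\rangle|\ge(1-\tau)\sqrt{\alpha_1}-K\tau-o(1)\ge\sqrt{\alpha_1}/3
\]
and $\|\widehat\mu\|\le K+1$, so take $\gamma=\sqrt{\alpha_1}/(3K+3)$. Now fix a power $q$ of $1024$ that is large enough for Lemma~\ref{lem:blocks} and satisfies $\gamma^2>8/\sqrt q$.

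Fix $\Delta$ and $\epsilon>0$. Given a formula as in Theorem~\ref{thm:sparse}, construct $V$, draw $n(d)$ independent copies of $Y$, and run the estimator. Accept if $\widehat\mu\ne0$ and the peaks of $y=\Pi\widehat\mu/\|\widehat\mu\|$ have total squared mass greater than $7/\sqrt q$. The squared entries of $y$ are rational, so the test is exact. The total time is $O(d^{C'})$, where $C'$ depends only on the estimator.

If the formula is unsatisfiable, Theorem~\ref{thm:sparse}(a) shows that we accept with probability $o(1)$, whatever the estimator returns.

Suppose that the formula is satisfiable and the conclusion of Theorem~\ref{thm:sparse}(b) holds. By Lemma~\ref{lem:blocks}, our samples can be generated by drawing i.i.d.\ samples from $\p\in\cP_\eta$ and replacing each independently with probability at most $\alpha_1$. Since $\alpha_1<\alpha$ and $n(d)\to\infty$, they coincide with probability $1-o(1)$ with the samples of an adversary that stops after $\lfloor\alpha n\rfloor$ replacements. Hence \eqref{eq:corr} holds with probability at least $1-\delta-o(1)$. In that case, using $\Pi v_S=v_S$,
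\[
\sum_{\omega\in S}y(\omega)^2\ge\langle y,v_S\rangle^2\ge\gamma^2>8/\sqrt q.
\]
The coordinates in $S$ that are not peaks contribute at most $1/\sqrt q$, so we accept. Satisfiable formulas are therefore accepted with probability at least $p_0(1-\delta)-o(1)$. A constant number of repetitions gives a bounded-error algorithm with running time $O(2^{C'\epsilon N})$.

It remains to remove the restrictions on the formula. By the sparsification lemma \cite{ipz}, a 3-CNF formula can be written, in time $2^{\epsilon N}\mathrm{poly}(N)$, as a disjunction of at most $2^{\epsilon N}$ 3-CNF formulas on the same variables, with each variable in at most $\Delta(\epsilon)$ clauses. If the original formula has at most one satisfying assignment, so does each of these. Run the algorithm on each one, reducing its error to $2^{-N}$ by repetition. Since $\epsilon$ is arbitrary, formulas with at most one satisfying assignment can be decided in randomized time $O(2^{\epsilon'N})$ for every $\epsilon'>0$. By the isolation theorem of \cite{cikp}, the same then holds for all 3-CNF formulas. This contradicts ETH.
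\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:med}]
Take $n=d^2$ contaminated samples from $\p\in\cP_\eta$, with $\eta=\alpha$.

For (a), Theorem~\ref{thm:stat} and \eqref{eq:tri} show that, with probability bounded away from zero, the algorithm has error at most $(K+1)C(\alpha\sqrt m+o(1))$. This is less than $\sqrt\alpha/2$ for small $\alpha$ and large $d$, contradicting Theorem~\ref{thm:main}.

For (b), take $\alpha=\epsilon/8$. As in Appendix~\ref{app:stat}, with probability $1-o(1)$ the empirical distribution function of $\langle v,X_i-\mu_\p\rangle/\sigma_v$ is within $\epsilon/2$ of $\Phi$ for every unit vector $v$. Then $\mu_\p$ has depth at least $1/2-\epsilon$. A point $z$ of depth at least $\epsilon$ satisfies $1-\Phi(\langle v,z-\mu_\p\rangle/\sigma_v)\ge\epsilon/2$ for all $v$. Finding such a point contradicts Theorem~\ref{thm:scale} with $K=\Phi^{-1}(1-\epsilon/2)$.
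\end{proof}

\end{document}
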